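\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Uc}{\mathcal{U}}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\lev}{lev}

\begin{document}

\title{Cache-Enabled Symmetric Erasure Broadcast Channels with Feedback and Long Packets: Arbitrary Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server delivers files to $K$ cache-equipped users over a broadcast packet erasure channel with state feedback. Erasures are independent and have a common probability $\delta$. Under decentralized cache placement, the optimal rate region is known when all requests are distinct. We determine it for equal caches and every demand vector, provided that a packet has at least $K2^{K-1}/\delta$ bits. No condition on the packet length is needed if the requests are distinct or $\delta=0$. The region equals that of a network with one user per requested file, so a repeated request costs nothing. For the same packet lengths and files of equal size, we also find the optimal delivery time for decentralized caches of arbitrary unequal sizes, and the exact tradeoff between memory and delivery time over all uncoded placements with equal caches. The delivery scheme keeps the linear dependencies among coded messages intact through every retransmission.
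\end{abstract}

\section{Introduction}
Video traffic is concentrated on a small number of popular files. This makes caching effective, and it also means that several users often ask for the same file. In coded caching \cite{MN14,MN15}, the caches are filled during a \emph{placement phase} so that each transmission of the later \emph{delivery phase} serves many users. Two further gains are well understood in isolation. On an error-free link, repeated requests make some coded messages redundant, and Yu, Maddah-Ali and Avestimehr \cite{YMA18} showed how to remove this redundancy optimally. On an erasure channel, feedback turns overheard packets into new side information. For $K$ distinct requests, Ghorbel, Kobayashi and Yang \cite{GKY15} showed that the optimal rate region under decentralized placement is
\begin{align}\label{eq:old}
\sum_{k=1}^K\frac{(1-p)^k}{1-\delta^k}R_{\pi_k}\le 1\quad\text{for all permutations $\pi$},
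\end{align}
where $p$ is the cached fraction of the library and $\delta$ is the erasure probability.

Our goal is to obtain both gains at once. The difficulty is that the two methods interfere. A user in \cite{YMA18} rebuilds an omitted message from several transmitted ones. The feedback algorithm of \cite{GKY15} sends each message separately and then mixes it with others according to who overheard it. After one such step the dependencies are gone.

We overcome this by placing mutually dependent bits in the same packet, and by retransmitting only through operations that preserve their dependencies. The method needs packets longer than an explicit threshold, which does not grow with the file size but can be exponential in the number of repeated requests. Under this condition, and for independent erasures of equal probability, we obtain three results.
\begin{enumerate}
\item If $m$ distinct files are requested, the optimal region is \eqref{eq:old} with $m$ in place of $K$, however the users are divided among the files (Theorem~\ref{th:region}). For $p=0$, this is the feedback capacity region for any number of multicast groups of any sizes.
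\item We find the optimal delivery time for unequal decentralized caches, under an ordering condition that can always be met when the files have equal size (Theorem~\ref{th:unequal}).
\item For equal caches and equal file sizes, we find the optimal delivery time over all uncoded placements (Theorem~\ref{th:uncoded}). Coded placement can gain at most a factor $2.00884$ (Corollary~\ref{cor:coded}).
\end{enumerate}

We now place these results among earlier ones. The feedback algorithm in \cite{GKY15} is due to Wang \cite{Wang} and to Gatzianas, Georgiadis and Tassiulas \cite{GGT}. The conclusion of \cite{GKY15} suggests that it should extend to common requests, but gives no rate expression or scheme for them. The journal version \cite{GKY16} treats centralized placement, and it allows unequal caches and erasure probabilities for $K\le3$ or for one-sided fair rates. Its main theorem still assumes distinct requests. Without caches, Onaran, Gatzianas and Fragouli \cite{OGF} achieved capacity for two multicast groups of two users each, and gave achievable rates for two larger groups. Without erasures, Theorem~\ref{th:uncoded} and the equal-size case of Theorem~\ref{th:region} are results of \cite{YMA18}, and unequal decentralized caches are studied in \cite{AYG}. Our converse arguments are adapted from \cite{GKY15,YMA18,WTP,YMA19}. The new part is the delivery scheme that meets them.

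Section~\ref{sec:model} gives the model and the results. Sections~\ref{sec:converse} and~\ref{sec:ach} contain the converse and the delivery scheme. Section~\ref{sec:num} gives numerical examples and Section~\ref{sec:concl} concludes. Two remaining proofs are in the appendix. We write $[K]=\{1,\dots,K\}$, $X^n=(X_1,\dots,X_n)$, and $\Jc\setminus k$ for $\Jc\setminus\{k\}$. Entropies are in bits, $0^0=1$, and $\binom{a}{i}=0$ for $i>a$.

\section{System Model and Main Results}\label{sec:model}
\subsection{System model and definitions}
The server holds independent, uniformly distributed files $W_1,\dots,W_N$. File $i$ has $F_i=\lfloor R_iF\rfloor$ packets of $L$ bits each. We let $F\to\infty$ with all other parameters, including $L$, fixed. A random variable $\Omega$, known to all parties and independent of the files and the channel, holds the random choices made in placement and coding. The cache $Z_k$ of user $k$ is a function of the files and $\Omega$, chosen before the requests are known.

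In slot $t$ the server sends $X_t\in\{0,1\}^L$. The state $S_t\subseteq[K]$ contains each user with probability $1-\delta$, independently across users and slots, where $0\le\delta<1$. The output $Y_{k,t}$ equals $X_t$ if $k\in S_t$ and is an erasure otherwise. User $k$ requests file $d_k$, and the demand vector is known to all. The input $X_t$ is a function of the files, $\Omega$ and $S^{t-1}$. After $n$ slots, user $k$ estimates $W_{d_k}$ from $(Y_k^n,Z_k,S^n,\Omega)$. These are the assumptions of \cite{GKY15} on the channel and on state knowledge.

Let $m$ be the number of distinct requested files. When the demand is fixed, we label these files $1,\dots,m$ and call $\Gc_i=\{k:d_k=i\}$ the $i$th \emph{group}. For a given placement and demand, the \emph{optimal delivery time} $T=T(R_1,\dots,R_m)$ is the infimum of all $\tau$ for which there are codes with $n\le\tau F$ whose error probability vanishes at every user. The \emph{optimal rate region} is the set of nonnegative tuples with $T(R_1,\dots,R_m)\le1$.

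\subsection{Cache placement}
A placement is \emph{uncoded} if each user stores a subset of the library bits, chosen independently of their values. Let $W_{i|\Ac}$ be the part of $W_i$ stored by exactly the users in $\Ac$. We say that the placement has \emph{profile} $\mu$, a probability distribution on the subsets of $[K]$, if the number of bits in $W_{i|\Ac}$ divided by $FL$ tends to $R_i\mu(\Ac)$ in probability for all $i$ and $\Ac$.

In \emph{decentralized placement} \cite{MN15}, user $k$ stores $\lfloor p_kF_i\rfloor$ packets of each file $i$, chosen uniformly and independently of the other users. The profile is
\[
\mu(\Ac)=\prod_{k\in\Ac}p_k\prod_{k\notin\Ac}(1-p_k).
\]
Equal caches of $M$ files correspond to $p_k=p=M/N$.

In \emph{centralized placement} \cite{MN14}, $\mu$ is uniform on the sets of size $KM/N$. If $KM/N$ is not an integer, $\mu$ mixes the uniform distributions for the two neighboring sizes so that the mean size is $KM/N$.

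\subsection{Main results}
For a given demand, define
\[
b=\prod_{i=1}^m\binom{|\Gc_i|}{\lfloor|\Gc_i|/2\rfloor}\le 2^{K-m}.
\]
Our condition on the packet length is
\begin{align}\label{eq:L}
\delta=0\qquad\text{or}\qquad \delta L\ge mK(b-1).
\end{align}
If the requests are distinct, then $b=1$ and \eqref{eq:L} holds for every $L\ge1$. Since $m2^{K-m}\le2^{K-1}$, it holds for every demand once $\delta L\ge K2^{K-1}$.

\begin{theorem}\label{th:region}
Consider decentralized placement with equal cached fractions $p$, and any demand with $m$ distinct files. If \eqref{eq:L} holds, the optimal rate region is given by
\begin{align}\label{eq:region}
\sum_{i=1}^m\frac{(1-p)^i}{1-\delta^i}R_{\pi_i}\le1
\end{align}
for all permutations $\pi$ of $[m]$. More precisely, $T$ is the largest of the left-hand sides.
\end{theorem}

The case $m=K$ is the main theorem of \cite{GKY15}. Caches of different sizes are covered by the next result.

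\begin{theorem}\label{th:unequal}
Consider decentralized placement with cached fractions $p_1,\dots,p_K\in[0,1)$ and any demand. Put $q_i=\max_{k\in\Gc_i}(1-p_k)$. Suppose that \eqref{eq:L} holds and that the requested files can be labeled so that
\begin{align}\label{eq:order}
q_1\ge\dots\ge q_m\qquad\text{and}\qquad q_1R_1\ge\dots\ge q_mR_m.
\end{align}
Then
\[
T=\sum_{i=1}^m\frac{q_1q_2\cdots q_i}{1-\delta^i}R_i .
\]
\end{theorem}

For files of equal size, sorting the $q_i$ always gives \eqref{eq:order}. Only the smallest cache in each group then matters.

We next optimize over the placement. For $s=0,\dots,K$, let
\[
c_m(s)=\sum_{i=1}^m\frac{1}{1-\delta^i}\,\frac{\binom{K-s}{i}}{\binom Ki},
\]
and extend $c_m$ to $[0,K]$ by linear interpolation.

\begin{theorem}\label{th:uncoded}
Let every file have $F$ packets and every cache hold at most $MFL$ bits, with $0\le M\le N$. Suppose that $\delta=0$ or $\delta L\ge K2^{K-1}$, and let $m\le\min\{N,K\}$. Under any uncoded placement, the average of $T$ over the demands with $m$ distinct files is at least $c_m(KM/N)$. Under centralized placement, $T=c_m(KM/N)$ for each such demand.
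\end{theorem}

Hence the best worst-case delivery time under uncoded placement is $c_{\min\{N,K\}}(KM/N)$. For uniformly random demands, the best mean delivery time is the expectation of $c_m(KM/N)$. A bound from \cite{YMA19} also gives a comparison with coded placements.

\begin{cor}\label{cor:coded}
Under the assumptions of Theorem~\ref{th:uncoded}, consider any placement, coded or not. The average of $T$ over the demands with $m$ distinct files is at least $1/2.00884$ times the time $\sum_{i=1}^m(1-M/N)^i/(1-\delta^i)$ that decentralized placement achieves.
\end{cor}

\section{Optimality of the Delivery Time}\label{sec:converse}
All bounds in this section hold for every $L$. The first is the genie-aided bound of \cite{GKY15}, applied to one user from each group. We give the proof because the server also has feedback from the remaining users, and because we need it for arbitrary caches.

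\begin{lemma}\label{lem:converse}
For any placement and any users $\ell_1,\dots,\ell_m$ with distinct requests,
\begin{align}\label{eq:converse}
T\ge\limsup_{F\to\infty}\sum_{i=1}^m
\frac{H\bigl(W_{d_{\ell_i}}\mid W_{d_{\ell_1}},\dots,W_{d_{\ell_{i-1}}},Z_{\ell_1},\dots,Z_{\ell_i},\Omega\bigr)}{FL\,(1-\delta^i)}.
\end{align}
\end{lemma}
\begin{proof}
Relabel users and files so that $\ell_i=d_{\ell_i}=i$. Put $U_i=(W^{i-1},Z^i,\Omega)$ and $P_{i,t}=(Y_1^{t-1},\dots,Y_i^{t-1},S^{t-1})$, and define
\[
\alpha_i=\sum_{t=1}^nH(X_t\mid P_{i,t},U_i),\qquad
\beta_i=\sum_{t=1}^nH(X_t\mid P_{i,t},U_i,W_i).
\]
The state $S_t$ is independent of $(X_t,P_{i,t},U_i,W_i)$. The first $i$ outputs in slot $t$ reveal $X_t$ with probability $1-\delta^i$, and otherwise reveal nothing. Fano's inequality and the chain rule therefore give
\begin{align*}
H(W_i\mid U_i)-o(F)&\le I(W_i;P_{i,n+1}\mid U_i)\\
&=(1-\delta^i)\sum_{t=1}^nI(W_i;X_t\mid P_{i,t},U_i)=(1-\delta^i)(\alpha_i-\beta_i).
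\end{align*}
Conditioning reduces entropy, so $\alpha_{i+1}\le\beta_i$. Hence $\sum_i(\alpha_i-\beta_i)\le\alpha_1\le nL$, which proves the lemma.
\end{proof}

Fix a demand and choose a \emph{leader} $\ell_i\in\Gc_i$ in each group. For an uncoded placement, the $i$th entropy in \eqref{eq:converse} is the expected number of bits of $W_i$ stored by none of $\ell_1,\dots,\ell_i$. For a placement with profile $\mu$ we obtain
\begin{align}\label{eq:tau}
T\ge\tau^*:=\sum_{i=1}^m\frac{\theta_iR_i}{1-\delta^i},\qquad
\theta_i:=\sum_{\Ac:\ \ell_1,\dots,\ell_i\notin\Ac}\mu(\Ac).
\end{align}
In Theorem~\ref{th:region} we have $\theta_i=(1-p)^i$, and the files may be labeled in any order. In Theorem~\ref{th:unequal} we take as leader a user with the smallest cache in its group, so that $\theta_i=q_1\cdots q_i$. This proves both converses.

For Theorem~\ref{th:uncoded} we use the averaging argument of \cite{WTP,YMA18}. Draw a demand uniformly among those with $m$ distinct files. Order the requested files uniformly at random, and draw a uniform leader for each. The resulting law is invariant under permutations of the users and, separately, of the files. So $(\ell_1,\dots,\ell_m)$ and $(d_{\ell_1},\dots,d_{\ell_m})$ are independent, and each is a uniform sequence of distinct elements. Let $h_i$ be the mean of the $i$th entropy in \eqref{eq:converse}, divided by $FL$. The average delivery time $\bar T$ satisfies
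\begin{align}\label{eq:avg}
\bar T\ge\limsup_{F\to\infty}\sum_{i=1}^m\frac{h_i}{1-\delta^i}.
\end{align}
For an uncoded placement, let $f_s$ be the expected fraction of library bits stored by exactly $s$ users. Then $\sum_sf_s=1$, $\sum_ssf_s\le KM/N$, and $h_i=\sum_sf_s\binom{K-s}{i}/\binom Ki$. The sum in \eqref{eq:avg} is thus $\sum_sf_sc_m(s)$. The differences $\binom{K-s}{i}-\binom{K-s-1}{i}=\binom{K-s-1}{i-1}$ are nonnegative and nonincreasing in $s$, so $c_m$ is nonincreasing and convex. Jensen's inequality gives $\bar T\ge c_m(KM/N)$.

\section{Achievability}\label{sec:ach}
Fix a demand, leaders $\ell_i\in\Gc_i$, and an uncoded placement with profile $\mu$. We aim to achieve the time $\tau^*$ in \eqref{eq:tau}. We first express the redundancy found in \cite{YMA18} as membership in an ideal. We then build a retransmission rule that stays inside this ideal.

\subsection{Leader-based delivery revisited}
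We work in the commutative algebra
\[
\Lambda=\mathbb{F}_2[x_1,\dots,x_K]/(x_1^2,\dots,x_K^2),
\]
which is the exterior algebra over $\mathbb F_2$.\footnote{Related alternating structure appears in cache-aided function retrieval \cite{WSJTC}, and exterior powers are used for storage codes in \cite{DLW}. We use no result from these works.} It has the basis $x_\Jc=\prod_{k\in\Jc}x_k$, $\Jc\subseteq[K]$. The product $x_\Cc x_\Ic$ equals $x_{\Cc\cup\Ic}$ if $\Cc$ and $\Ic$ are disjoint, and is zero otherwise. The coefficient of $x_\Jc$ in $y\in\Lambda$ is written $y[\Jc]$. It plays the role of a coded bit intended for the users in $\Jc$.

Put $e_i=\sum_{k\in\Gc_i}x_k$, and let $\mathfrak a_i$ be the ideal generated by $e_1,\dots,e_i$. Thus $\mathfrak a_1\subseteq\dots\subseteq\mathfrak a_m$. The \emph{type} of a set is
\[
\tp(\Jc)=(|\Jc\cap\Gc_1|,\dots,|\Jc\cap\Gc_m|).
\]
For a nonzero type $\sigma$, let $g(\sigma)$ be the first index $i$ with $\sigma_i>0$. A \emph{bundle} of type $\sigma$ and \emph{level} $i\in\{g(\sigma),\dots,m\}$ is an element of $\mathfrak a_i$ supported on the sets of type $\sigma$. The type $\tp(y)$ and the level $\lev(y)$ are labels fixed in advance. The bundles used by the scheme are regarded as distinct even if their values coincide.

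The next lemma is an algebraic form of \cite[Lemma~1]{YMA18}.

\begin{lemma}\label{lem:dim}
The possible values of a bundle of type $\sigma$ and level $i$ form a vector space whose dimension $D(i,\sigma)$ is the number of sets of type $\sigma$ that meet $\{\ell_1,\dots,\ell_i\}$. In particular, $1\le D(i,\sigma)\le b$ and $D(i,\tp([K]))=1$.
\end{lemma}
\begin{proof}
Substitute $e_j$ for $x_{\ell_j}$ for every $j\in[m]$, and fix the other variables. Since $e_j^2=0$, this defines an algebra homomorphism of $\Lambda$. It is its own inverse and preserves the span of the monomials of each type. It maps the ideal generated by $x_{\ell_1},\dots,x_{\ell_i}$ onto $\mathfrak a_i$. The former ideal has as a basis the $x_\Jc$ with $\Jc$ meeting $\{\ell_1,\dots,\ell_i\}$, which gives the dimension. Some set of type $\sigma$ contains $\ell_{g(\sigma)}$, and there are $\prod_j\binom{|\Gc_j|}{\sigma_j}\le b$ sets of that type.
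\end{proof}

A bundle is sent as its $D(i,\sigma)$ coordinates in a fixed basis. A user who receives these bits knows all of its coefficients.

For example, let users $1,2$ request file $A$ and users $3,4$ request file $B$. Let $A_k$ and $B_k$ be bits cached only by user $k$. The bundle
\[
y=e_1(A_3x_3+A_4x_4)+e_2(B_1x_1+B_2x_2)
\]
has the four coefficients $y[\{j,k\}]=A_k+B_j$, with $j\in\{1,2\}$ and $k\in\{3,4\}$. Their sum is zero, so three bits describe them. Suppose that these three bits share a packet which only user $1$ receives. Then
\[
x_1y=y[\{2,3\}]\,x_{\{1,2,3\}}+y[\{2,4\}]\,x_{\{1,2,4\}}.
\]
Multiplication by $x_1$ has moved two lost bits to larger sets that include the user who overheard them. This is the basic step of \cite{Wang,GGT}. But the result still lies in $\mathfrak a_2$, so Lemma~\ref{lem:dim} applies to it again. The other two coefficients are annihilated by $x_1$. They will be conveyed by adding $y$ itself to later bundles of the same type.

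\subsection{Proposed delivery scheme}
The scheme works in rounds $r=0,1,\dots$, and we first specify how many bundles each round contains. Let $\mu_r$ be the law of $\Ac\cup S_1\cup\dots\cup S_r$, where $\Ac\sim\mu$ is independent of the states. For $k\in\Ic\subseteq\Jc$, put
\[
\gamma(\Ic,\Jc)=\Pr(k\notin S_1,\ \Ic\cup S_1=\Jc)=(1-\delta)^{|\Jc|-|\Ic|}\delta^{K-|\Jc|+1}.
\]
The event in this formula is the same as $(\Ic\setminus k)\cup S_1=\Jc\setminus k$. Hence
\begin{align}\label{eq:step}
\sum_{\Ic:\ k\in\Ic\subseteq\Jc}\mu_r(\Ic\setminus k)\,\gamma(\Ic,\Jc)=\mu_{r+1}(\Jc\setminus k).
\end{align}
A \emph{schedule} is a family of nonnegative numbers $a_r(i,\Jc)$, defined for $r\ge0$, $\Jc\ne\emptyset$ and $g(\tp(\Jc))\le i\le m$, with the following properties.
\begin{itemize}
\item[(S1)] $a_r(i,\Jc)$ is nonincreasing in $i$ and depends on $\Jc$ only through its type.
\item[(S2)] $a_r(d_k,\Jc)=R_{d_k}\,\mu_r(\Jc\setminus k)$ for all $k\in\Jc$.
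\item[(S3)] $a_{r+1}(i,\Jc)\ge\sum_{\Ic:\,k\in\Ic\subseteq\Jc}a_r(i,\Ic)\,\gamma(\Ic,\Jc)$ for all $k\in\Jc$ and $i\ge d_k$.
\end{itemize}

\begin{lemma}\label{lem:main}
Suppose that a schedule exists, that $\theta_iR_i\le\theta_1R_1$ for all $i$, and that \eqref{eq:L} holds. Then $T=\tau^*$.
\end{lemma}

By \eqref{eq:tau}, only $T\le\tau^*$ needs proof. We describe the encoder here, and analyze decoding and duration in the next two subsections. Until the end of that analysis we assume $\delta>0$.

Fix $\epsilon>0$ and positive integers $\rho$ and $Q$. Cut every subfile $W_{i|\Ac}$ into $Q$ parts whose lengths differ by at most one bit. The parts with the same index form a \emph{block}. Each block is encoded separately in rounds $0,\dots,\rho$. Put $\nu=FL/Q$. In round $r$ of a block, the number of bundles of type $\tp(\Jc)$ and level at least $i$ is
\begin{align}\label{eq:N}
N_r(i,\Jc)=\bigl\lceil\nu\bigl(a_r(i,\Jc)+2^{Kr}\epsilon\bigr)\bigr\rceil .
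\end{align}
This is consistent by (S1).

Each bundle $y$ of a round $r<\rho$ is sent once, \emph{entirely within one packet}. A packet may carry several bundles. The assignment of bundles to slots is deterministic, and round $r$ of a block ends before its round $r+1$ starts. The assignment is given in Section~\ref{sec:time}. Let $S(y)$ be the state of the slot that carries $y$.

\paragraph{Round $0$}
Let $W_{j|\Ac}(u)$ be the $u$th bit of the part of $W_{j|\Ac}$ in the current block, or zero if that part has fewer than $u$ bits. List the bundles of type $\sigma$ in order of nonincreasing level. If the $u$th has level $i$, its value is
\[
y=\sum_{j=1}^ie_j\sum_{\Ac:\ \tp(\Ac)=\sigma-\mathbf 1_j}W_{j|\Ac}(u)\,x_\Ac ,
\]
where $\mathbf 1_j$ is the $j$th unit vector. This element lies in $\mathfrak a_i$ and has type $\sigma$. Its coefficients are coded bits of the kind used in \cite{MN14,MN15}:
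\begin{align}\label{eq:round0}
y[\Jc]=\sum_{k\in\Jc:\ d_k\le i}W_{d_k|\Jc\setminus k}(u),\qquad \tp(\Jc)=\sigma .
\end{align}

\paragraph{Round $r+1$}
The server knows $S(y)$ for every bundle $y$ of round $r$. It sets each bundle $z$ of round $r+1$ to
\begin{align}\label{eq:rule}
z=\sum_{y:\ \lev(y)\le\lev(z)}\ \ \sum_{\substack{\Cc\subseteq S(y)\\ \tp(\Cc)=\tp(z)-\tp(y)}}\xi(z,y,\Cc)\,x_\Cc\,y ,
\end{align}
where $y$ ranges over round $r$ of the same block. The $\xi(z,y,\Cc)$ are independent uniform bits, drawn in advance for all $\Cc\subseteq[K]$ as part of $\Omega$. The set $\Cc$ may be empty. Each term has type $\tp(z)$ and lies in $\mathfrak a_{\lev(y)}\subseteq\mathfrak a_{\lev(z)}$. So $z$ is a valid bundle \emph{for every erasure pattern}. For $\tp(\Jc)=\tp(z)$, its coefficients are
\begin{align}\label{eq:coef}
z[\Jc]=\sum_{y:\ \lev(y)\le\lev(z)}\ \ \sum_{\substack{\Ic\subseteq\Jc:\ \tp(\Ic)=\tp(y)\\ \Jc\setminus\Ic\subseteq S(y)}}\xi(z,y,\Jc\setminus\Ic)\,y[\Ic].
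\end{align}

\paragraph{Termination}
At the end, the descriptions of the round-$\rho$ bundles of all blocks are concatenated and cut into packets. Each packet is repeated until every user has it. This takes at most $K/(1-\delta)$ slots per packet on average. We reserve a total of $2K/(1-\delta)$ times the number of these packets, rounded up. By the law of large numbers this suffices with probability tending to one.

\subsection{Decoding}
Fix a user $k$ and a block. Call $y[\Ic]$ a \emph{$k$-coefficient} if $k\in\Ic$ and $\tp(\Ic)=\tp(y)$. We show that, with probability tending to one, user $k$ recovers the $k$-coefficients of all rounds. The argument rests on one property of \eqref{eq:coef}:
\begin{quote}
$(*)$ If $k\in\Jc$, then for each term $y[\Ic]$ of $z[\Jc]$, either user $k$ received $y$, or $y[\Ic]$ is a $k$-coefficient.
\end{quote}
Indeed, if $k\notin\Ic$, then $k\in\Jc\setminus\Ic\subseteq S(y)$.

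\emph{Step 1: levels below $d_k$.}
Let $y$ be a round-$0$ bundle of level below $d_k$, and let $k\in\Jc$. Every term of \eqref{eq:round0} then comes from a user $k'\ne k$. Since $k\in\Jc\setminus k'$, user $k$ has this term in its cache. Bundles of level below $d_k$ are built only from bundles of level below $d_k$. By $(*)$ and induction on $r$, user $k$ can compute their $k$-coefficients in every round.

\emph{Step 2: a triangular system.}
User $k$ obtains all of round $\rho$ from the termination step. We proceed backwards. Suppose that it knows the $k$-coefficients of round $r+1$. The $k$-coefficients of round $r$ that remain to be found are the $y[\Ic]$ with $\lev(y)\ge d_k$ and $k\notin S(y)$. Partition them into the classes
\[
\Uc_\Jc=\bigl\{(y,\Ic):\ \lev(y)\ge d_k,\ \tp(\Ic)=\tp(y),\ k\in\Ic,\ k\notin S(y),\ \Ic\cup S(y)=\Jc\bigr\},\qquad \Jc\ni k.
\]
The user solves for these classes in order of decreasing $|\Jc|$.

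Consider $z[\Jc]$ for the bundles $z$ of round $r+1$ with type $\tp(\Jc)$ and level at least $d_k$. The user knows these values. Every term in \eqref{eq:coef} satisfies $\Ic\cup S(y)\supseteq\Jc$. By $(*)$ and Step~1, each term is therefore known from the outset, or belongs to an already solved class $\Uc_{\Jc'}$ with $\Jc'\supsetneq\Jc$, or belongs to $\Uc_\Jc$. Subtracting the known terms leaves a linear system in the unknowns of $\Uc_\Jc$. Its entry in row $z$ and column $(y,\Ic)$ is $\xi(z,y,\Jc\setminus\Ic)$ if $\lev(y)\le\lev(z)$, and zero otherwise. Different entries use different bits $\xi$, and these bits are independent of the channel states.

\emph{Step 3: the system has full column rank.}
For $i\ge d_k$, let $u_i$ be the number of pairs $(y,\Ic)\in\Uc_\Jc$ with $\lev(y)\ge i$. Condition on the states. Take a nonzero binary vector indexed by $\Uc_\Jc$, and let $i$ be the lowest level in its support. There are at most $2^{u_i}$ such vectors for each $i$. Each of the $N_{r+1}(i,\Jc)$ rows of level at least $i$ is orthogonal to the vector with probability $1/2$, independently of the other rows. The probability of a nontrivial kernel is thus at most
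\begin{align}\label{eq:rank}
\sum_{i=d_k}^m2^{\,u_i-N_{r+1}(i,\Jc)}.
\end{align}
At most $2^{K-1}$ sets $\Ic$ contain $k$. By \eqref{eq:N} and (S3),
\begin{align*}
\mathbb E[u_i]&=\sum_{\Ic:\ k\in\Ic\subseteq\Jc}N_r(i,\Ic)\,\gamma(\Ic,\Jc)
\le\nu a_{r+1}(i,\Jc)+2^{K-1}\bigl(2^{Kr}\nu\epsilon+1\bigr)\\
&\le N_{r+1}(i,\Jc)-\nu\epsilon+2^{K-1}.
\end{align*}
Round $r$ occupies $O(\nu)$ slots, and each slot holds at most $L$ bundles. So $u_i$ is a sum of $O(\nu)$ independent terms, one per slot, each bounded by $L2^K$. By Chebyshev's inequality, $u_i\le N_{r+1}(i,\Jc)-\nu\epsilon/2$ for all $i\ge d_k$ with probability tending to one. On this event, \eqref{eq:rank} is at most $m2^{-\nu\epsilon/2}$. The number of choices of user, block, round and $\Jc$ does not depend on $F$. Hence all the systems are uniquely solvable with probability tending to one.

\emph{Step 4: the file.}
User $k$ now has all $k$-coefficients of round $0$. Let $k\notin\Ac$ and $\Jc=\Ac\cup\{k\}$. The first $N_0(d_k,\Jc)$ bundles of type $\tp(\Jc)$ have level at least $d_k$. From the $u$th of them, the user obtains $W_{d_k|\Ac}(u)$ by removing the cached terms from \eqref{eq:round0}. By (S2), $N_0(d_k,\Jc)\ge\nu(R_{d_k}\mu(\Ac)+\epsilon)$. With probability tending to one, this exceeds the length of the part of $W_{d_k|\Ac}$ in the block. So user $k$ recovers every bit of its file that it had not cached.

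\subsection{Transmission length}\label{sec:time}
In this subsection, the constants in $O(\cdot)$ depend only on $K$, $L$ and $\rho$.

\emph{Size of a round.}
Let $\Fc_i$ be the family of sets that contain $\ell_i$ and none of $\ell_1,\dots,\ell_{i-1}$. By Lemma~\ref{lem:dim}, a set $\Jc\in\Fc_i$ contributes one bit to each bundle of type $\tp(\Jc)$ and level at least $i$, and nothing to any other bundle. Sets without a leader contribute nothing. Round $r$ of a block therefore has $\sum_i\sum_{\Jc\in\Fc_i}N_r(i,\Jc)=\nu v_r+O(\nu\epsilon+1)$ bits, where (S2) gives
\[
v_r=\sum_{i=1}^mR_i\sum_{\Jc\in\Fc_i}\mu_r(\Jc\setminus\ell_i)=\sum_{i=1}^mR_i\theta_i\delta^{ir}.
\]
The last equality holds because the inner sum is the probability that $\Ac\cup S_1\cup\dots\cup S_r$ avoids $\ell_1,\dots,\ell_i$. Summing the geometric series, we get $\sum_{r\ge0}v_r=\tau^*$.

The number of bits thus matches the converse. It remains to fit the bundles into packets without splitting them and without wasting space.

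\emph{One-bit bundles.}
Bundles of type $\tp([K])$ occupy one bit, and we use them to fill gaps. Their total weight in the schedule is $\tau_1=\sum_{r\ge0}a_r(1,[K])$. Consider the event that $\ell_1\notin\Ac$, that $\ell_1$ misses all $r$ slots, and that every other user receives at least one of them. It shows that
\[
a_r(1,[K])=R_1\mu_r([K]\setminus\ell_1)\ge R_1\theta_1\delta^r(1-\delta^r)^{K-1}.
\]
Since $1-w\le1-\delta^r$ for $w\in[\delta^r,\delta^{r-1}]$,
\[
\tau_1\ge\frac{R_1\theta_1\delta}{1-\delta}\sum_{r\ge1}(\delta^{r-1}-\delta^r)(1-\delta^r)^{K-1}
\ge\frac{R_1\theta_1\delta}{1-\delta}\int_0^1(1-w)^{K-1}dw=\frac{R_1\theta_1\delta}{K(1-\delta)}.
\]
The hypothesis $\theta_iR_i\le\theta_1R_1$ gives $\tau^*\le mR_1\theta_1/(1-\delta)$. Hence $\tau_1\ge\delta\tau^*/(mK)$. Condition \eqref{eq:L} now yields $L\tau_1\ge(b-1)\tau^*$. It also implies $L\ge b$, so we may rewrite this as
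\begin{align}\label{eq:fill}
\frac{\tau^*-\tau_1}{L-b+1}\le\frac{\tau^*}{L}.
\end{align}

\emph{Packing.}
Early rounds may have few one-bit bundles, so we stagger the blocks. We use $Q+\rho-1$ consecutive frames. Frame $f$ carries round $r$ of block $f-r$ for every $r\in\{0,\dots,\rho-1\}$. All frames have the same layout, and positions with $f-r\notin[Q]$ are left empty. Round $r+1$ of a block is sent in the frame after its round $r$, so \eqref{eq:rule} is causal.

Let $V$ be the total number of bits in the layout, and $V'$ the number in bundles of types other than $\tp([K])$. Since $[K]\in\Fc_1$, we have $v_r\ge a_r(1,[K])$ for all $r$. Therefore
\[
V\le\nu\tau^*+O(\nu\epsilon+1),\qquad V'\le\nu(\tau^*-\tau_1)+O(\nu\epsilon+1).
\]
Place the bundles counted by $V'$ one after another, opening a new packet whenever the next one does not fit. Every packet except the last then holds at least $L-b+1$ bits. Put the bundles of type $\tp([K])$ in the gaps, and open further packets only when all gaps are full. By \eqref{eq:fill}, the number of packets in a frame is at most
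\[
\max\Bigl\{\frac{V'}{L-b+1},\frac VL\Bigr\}+1\le\frac{\nu\tau^*}{L}+O(\nu\epsilon+1).
\]
Adding the termination step and using $\nu=FL/Q$, we obtain
\[
\limsup_{F\to\infty}\frac nF\le\Bigl(1+\frac\rho Q\Bigr)\bigl(\tau^*+O(\epsilon)\bigr)+\frac{2K}{1-\delta}\bigl(v_\rho+O(\epsilon)\bigr).
\]
Let $\epsilon\to0$, then $Q\to\infty$, and then $\rho\to\infty$. Since $v_\rho\to0$, this gives $T\le\tau^*$.

If $\delta=0$, take $Q=1$ and send only round $0$, with its bundles concatenated freely across packets. Every user receives everything and Step~4 applies. The normalized length tends to at most $v_0+O(\epsilon)=\tau^*+O(\epsilon)$. This completes the proof of Lemma~\ref{lem:main}. \hfill$\square$

\subsection{Proof of Theorems~\ref{th:region} and~\ref{th:uncoded}}
For decentralized placement with equal caches and for centralized placement, $\mu(\Ac)$ depends only on $|\Ac|$. The same is then true of every $\mu_r$. Label the requested files so that $R_1\ge\dots\ge R_m$, and put
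\[
a_r(i,\Jc)=R_i\,\mu_r(\Jc\setminus k),
\]
which does not depend on the choice of $k\in\Jc$. Properties (S1) and (S2) are immediate, and (S3) holds with equality by \eqref{eq:step}. Both $\theta_i$ and $R_i$ are nonincreasing in $i$, so Lemma~\ref{lem:main} gives $T=\tau^*$.

For decentralized placement, $\tau^*$ is one of the sums in \eqref{eq:region}. Section~\ref{sec:converse} showed that $T$ is at least each of them, which proves Theorem~\ref{th:region}. For centralized placement, $\theta_i$ is the mean of $\binom{K-|\Ac|}{i}/\binom Ki$ under $\mu$. With $R_i=1$ this gives $\tau^*=c_m(KM/N)$, which completes Theorem~\ref{th:uncoded}. \hfill$\square$

The schedule for Theorem~\ref{th:unequal} and the proof of Corollary~\ref{cor:coded} are in the appendix.

\section{Numerical Examples}\label{sec:num}
We compare Theorem~\ref{th:region} with two earlier methods, for files of equal size. The first runs the scheme of \cite{GKY15} as if all requests were distinct, and takes time $\sum_{k=1}^K(1-p)^k/(1-\delta^k)$. The second protects the messages of \cite{YMA18} with an erasure code that every user decodes, and takes time $\sum_{i=1}^m(1-p)^i/(1-\delta)$.

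Table~\ref{tab:num} shows the case $K=10$, $m=4$, $p=0.1$. The largest possible $b$ is $48$, for group sizes $(4,2,2,2)$. So $\delta L\ge1880$ suffices, and packets of $1500$ bytes satisfy \eqref{eq:L} in every row.

\begin{table}[h]
\centering
\caption{Delivery time for $K=10$, $m=4$ and $p=0.1$.}
\label{tab:num}
\begin{tabular}{c|ccc}
$\delta$ & Scheme of \cite{GKY15} & \cite{YMA18} with an erasure code & Optimal (Theorem~\ref{th:region})\\ \hline
0.2 & 6.13 & 3.87 & 3.36\\
0.6 & 8.07 & 7.74 & 5.20\\
0.9 & 23.28 & 30.95 & 17.86
\end{tabular}
\end{table}

The gain over the better of the two methods is unbounded. Take $p=0$, $K\ge m/(1-\delta)$, and $L$ satisfying \eqref{eq:L}. The better method then takes time $m/(1-\delta)$, while the optimum is $\sum_{i=1}^m1/(1-\delta^i)$. As $\delta\to1$, the ratio tends to $m/(1+\frac12+\dots+\frac1m)$.

\section{Conclusions}\label{sec:concl}
On the symmetric erasure broadcast channel with feedback and sufficiently long packets, the gains from caching, overhearing and repeated requests can all be obtained together. With equal caches, filled by decentralized or centralized placement, serving all users takes no longer than serving one user per requested file.

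Three questions remain open here. We do not know whether the condition \eqref{eq:L} can be removed for repeated requests, although our lower bounds hold without it. We have not treated unequal erasure probabilities. Finally, for unequal caches we have determined only the part of the rate region that satisfies \eqref{eq:order}.

\appendix
\section*{Elements of Proofs}
\subsection{Proof of Theorem~\ref{th:unequal}}
The converse was given in Section~\ref{sec:converse}. For achievability, each user in $\Gc_i$ uses only a uniformly chosen subset of $\lfloor(1-q_i)F_j\rfloor$ of its cached packets of each file $j$. The result is a decentralized placement with cached fraction $1-q_i$ throughout $\Gc_i$. Under $\mu_r$, each user $k$ is absent with probability $q_{d_k}\delta^r$, independently of the others. We have $\theta_i=q_1\cdots q_i$, and \eqref{eq:order} gives $\theta_iR_i\le q_iR_i\le q_1R_1=\theta_1R_1$. By Lemma~\ref{lem:main}, it suffices to find a schedule.

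Assume first that $q_1<1$, and put
\[
a_r(i,\Jc)=\frac{R_iq_i\delta^r}{1-q_i\delta^r}\,\mu_r(\Jc).
\]
This depends on $\Jc$ only through its type. By \eqref{eq:order}, the numerator is nonincreasing in $i$ and the denominator is nondecreasing. This gives (S1).

Fix a user $k$, and let $j=d_k\le i$. For every $\Jc\ni k$, independence gives $q_j\delta^r\mu_r(\Jc)=(1-q_j\delta^r)\mu_r(\Jc\setminus k)$. Hence
\[
a_r(i,\Jc)=\kappa_r\,\mu_r(\Jc\setminus k),\qquad
\kappa_r=R_i\,\frac{q_i}{q_j}\cdot\frac{1-q_j\delta^r}{1-q_i\delta^r},
\]
where $\kappa_r$ does not depend on $\Jc$. Taking $i=j$ gives (S2). The function $w\mapsto(1-q_jw)/(1-q_iw)$ has derivative $(q_i-q_j)/(1-q_iw)^2\le0$ on $[0,1]$, so $\kappa_r\le\kappa_{r+1}$. By \eqref{eq:step}, the right-hand side of (S3) equals
\[
\kappa_r\,\mu_{r+1}(\Jc\setminus k)\le\kappa_{r+1}\,\mu_{r+1}(\Jc\setminus k)=a_{r+1}(i,\Jc).
\]

If $q_1=1$, apply this construction to $\eta q_1,\dots,\eta q_m$ with $0<\eta<1$, which still satisfy \eqref{eq:order}. By (S1) and (S2), all entries of these schedules lie in $[0,\max_iR_i]$. There are countably many entries, so they all converge along some sequence $\eta\uparrow1$. Each $\mu_r$ is continuous in $\eta$, and (S1)--(S3) are preserved under limits. The limit is a schedule for $q_1,\dots,q_m$. \hfill$\square$

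\subsection{Proof of Corollary~\ref{cor:coded}}
Inequality \eqref{eq:avg} holds for every placement. We use the following result of Yu, Maddah-Ali and Avestimehr \cite[Lemmas~1 and~3, Sec.~IV-A]{YMA19}. Consider $s\le N$ users whose caches are arbitrary functions of the library, each of size at most $M$ files. Let $h_i$ be $H(W_i\mid W^{i-1},Z^i)$, divided by the file size and averaged over all orderings of the files and users. Then
\begin{align}\label{eq:yma}
\sum_{i=1}^sh_i\ge\frac{1}{2.00884}\sum_{i=1}^s\Bigl(1-\frac MN\Bigr)^i .
\end{align}
In that paper, Lemma~3 and the first step of Section~IV-A bound the left-hand side from below by the convex envelope of a finite set of points. Lemma~1 there shows that these points lie on or above the right-hand side, which is convex in $M$.

Apply \eqref{eq:yma} for each value of $\Omega$ and each set of $s$ users, and average. This shows that \eqref{eq:yma} holds for the $h_i$ in \eqref{eq:avg} and every $s\le m$. The weights $w_i=1/(1-\delta^i)$, $i\in[m]$, are nonincreasing. With $w_{m+1}=0$, summation by parts gives
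\[
\sum_{i=1}^mw_ih_i=\sum_{s=1}^m(w_s-w_{s+1})\sum_{i=1}^sh_i\ge\frac1{2.00884}\sum_{i=1}^m\frac{(1-M/N)^i}{1-\delta^i}.
\]
By Theorem~\ref{th:region}, the last sum is the delivery time under decentralized placement. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{MN14} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{MN15} M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, 2015.

\bibitem{YMA18} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018. arXiv:1609.07817.

\bibitem{GKY15} A.~Ghorbel, M.~Kobayashi, and S.~Yang, ``Cache-enabled broadcast packet erasure channels with state feedback,'' arXiv:1509.02074, 2015.

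\bibitem{Wang} C.-C. Wang, ``On the capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012. arXiv:1010.2436.

\bibitem{GGT} M.~Gatzianas, L.~Georgiadis, and L.~Tassiulas, ``Multiuser broadcast erasure channel with feedback: capacity and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013. arXiv:1009.1254.

\bibitem{GKY16} A.~Ghorbel, M.~Kobayashi, and S.~Yang, ``Content delivery in erasure broadcast channels with cache and feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, 2016. arXiv:1602.04630.

\bibitem{OGF} E.~Onaran, M.~Gatzianas, and C.~Fragouli, ``Coding schemes for broadcast erasure channels with feedback: the two multicast case,'' EPFL Infoscience, record 184032, 2013.

\bibitem{AYG} M.~Mohammadi Amiri, Q.~Yang, and D.~G\"und\"uz, ``Decentralized caching and coded delivery with distinct cache capacities,'' arXiv:1611.01579, 2016.

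\bibitem{WTP} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``On the optimality of uncoded cache placement,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2016.

\bibitem{YMA19} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019. arXiv:1702.04563.

\bibitem{WSJTC} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' arXiv:2001.03577, 2020.

\bibitem{DLW} I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' arXiv:2006.08911, 2020.
\end{thebibliography}

\end{document}
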